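# Eigenvalue-free Fast Rates for Parameter-free Gradient Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference methods evaluate a policy from off-policy data by solving a stochastic saddle-point problem. Jacobsen and Chan (2021) showed that adaptive online learners solve this problem without tuning, with duality gap $\widetilde O(1/\sqrt T)$ after $T$ samples. The known faster rates for such methods deteriorate when the features are ill-conditioned. In this work we give a new reduction to online learning which, under weaker assumptions, achieves duality gap $\widetilde O(\min\{d/T,\,1/\sqrt T\})$ with high probability, where $d$ is the number of features. The bound involves no smallest eigenvalue, and it improves automatically when the effective dimension is below $d$. The resulting algorithm has no step-size to tune, makes one pass over the data, and uses $O(d\log T)$ memory and time per step, apart from projections. A lower bound shows that the rate is optimal up to logarithmic factors.

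## 1. Introduction

Off-policy evaluation asks for the value of one policy given data generated by another. With linear function approximation, temporal difference (TD) learning can diverge on this task (Baird, 1995). Gradient TD (GTD) methods restore stability at a cost linear in the number of features $d$ (Sutton et al., 2009), and can be derived from a saddle-point problem (Liu et al., 2018). Jacobsen and Chan (2021) removed their step-sizes. The main theorem of that paper turns any online linear optimization (OLO) algorithm with a second-order regret bound into a GTD method whose duality gap is $\widetilde O(\log(1/\delta)/\sqrt T)$ with probability $1-\delta$.

Several lines of work go further. Jacobsen and Cutkosky (2023) and Neu and Okolo (2024) allow unbounded domains, still at the rate $1/\sqrt T$. Two-timescale analyses reach $1/T$, with constants that depend on the conditioning of both the TD matrix $A$ and the feature covariance $C$ (Kaledin et al., 2020; Li et al., 2024). Closest to this paper, Raj et al. (2022) give adaptive GTD methods and $1/T$ rates that do not depend on the strong convexity of the primal objective. To our knowledge, these rates and all other fast rates for GTD methods still depend on $1/\lambda_{\min}(C)$. For features of norm at most one, this quantity is at least $d$, and two nearly collinear features make it arbitrarily large.

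Rates free of this dependence are known in other settings. Bach and Moulines (2013) obtain $O(d/T)$ for least squares. Kobeissi and Berthier (2026) extend this, in expectation, to *on-policy* TD(0), while other recent on-policy fast rates retain the smallest eigenvalue (Lee and Orabona, 2026; Li et al., 2026). Off-policy, comparable rates are available for batch estimators, which store the data or form $d\times d$ matrices (Pires and Szepesvári, 2012; Dikkala et al., 2020).

We show that a one-pass GTD method with nearly linear cost attains such a rate off-policy, with high probability and without tuning. When the TD fixed point is feasible, as Jacobsen and Chan assume, we improve their guarantee from

$$
\widetilde O\Big(\frac{\log(1/\delta)}{\sqrt T}\Big)
\qquad\text{to}\qquad
\widetilde O\Big(\min\Big\{\frac dT,\frac1{\sqrt T}\Big\}+\frac{\log(1/\delta)}{T}\Big).
$$

Both $A$ and $C$ may be singular. Like theirs, our result is a black-box reduction, which uses the online learners only through their regret bounds.

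## 2. Preliminaries

We observe $T\ge2$ i.i.d. transitions generated by a behavior policy. Transition $t$ provides features $\phi_t,\phi_t'\in\mathbb R^d$ of the current and next state, a reward $r_t$, and an importance ratio $\rho_t$ for the target policy. With discount factor $\gamma$, put

$$
\psi_t=\rho_t(\phi_t-\gamma\phi_t'),\qquad \delta_t(\theta)=\rho_tr_t-\psi_t^\top\theta,
$$

$$
A=\mathbb E[\phi_t\psi_t^\top],\qquad b=\mathbb E[\rho_tr_t\phi_t],\qquad C=\mathbb E[\phi_t\phi_t^\top].
$$

The expected TD update is $\mathbb E[\delta_t(\theta)\phi_t]=b-A\theta$. It lies in the range of $C$, because $\phi_t$ does almost surely.

**The saddle-point problem.** The mean-square projected Bellman error (MSPBE) is $\mathcal E(\theta)=\|b-A\theta\|^2_{C^\dagger}$. GTD2 and the reduction of Jacobsen and Chan minimize it through

$$
\min_{\theta\in\Theta}\max_{y\in\mathcal Y}\ \Big\{L(\theta,y)=\langle b-A\theta,y\rangle-\tfrac12\|y\|_C^2\Big\}.
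$$

We use the same performance measure, the duality gap

$$
\mathrm{Gap}(\theta,y)=\max_{y'\in\mathcal Y}L(\theta,y')-\min_{\theta'\in\Theta}L(\theta',y),
$$

which is non-negative on $\Theta\times\mathcal Y$. We write $\mathcal E^*=\min_{\theta\in\Theta}\mathcal E(\theta)$.

**Notations.** Unlabelled norms are Euclidean, $\|x\|_M^2=x^\top Mx$, and $\Pi_X$ is the projection onto $X$. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ transitions. A quantity indexed by $t$ is *predictable* if those transitions determine it. The letter $c$ denotes a universal constant.

**Assumptions.**

- **(B1)** *(feasible sets)* $\Theta$ and $\mathcal Y$ are compact and convex, with diameters at most $D>0$, and $0\in\mathcal Y$.
- **(B2)** *(boundedness)* For some $S>0$, unknown to the algorithm, the quantities $D\|\phi_t\|$, $D\|\psi_t\|$ and $\max_{\theta\in\Theta}|\delta_t(\theta)|$ are almost surely at most $S$.

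Jacobsen and Chan assume bounded data, non-singular $A$ and $C$, and compact convex sets containing the solution $(A^{-1}b,0)$. These assumptions imply (B1), (B2) and $\mathcal E^*=0$.

For $\beta>0$, let $Q_\beta=(C+\beta I)^{-1}$ and define the noise level

$$
\sigma^2(\beta)=\max\Big\{\max_{\theta\in\Theta}\mathbb E\|\delta_t(\theta)\phi_t\|^2_{Q_\beta},\ \max_{\|u\|\le D}\mathbb E\|(\psi_t^\top u)\phi_t\|^2_{Q_\beta}\Big\}.
$$

Let $G^2$ be the same expression with $I$ in place of $Q_\beta$. If $\Theta$ is a ball of diameter $D$, then $G^2$ is at most four times the largest second moment of the GTD2 gradient over $\Theta\times\mathcal Y$. In terms of the *effective dimension* $d_\beta=\operatorname{tr}(CQ_\beta)\le d$, the definitions give

$$
\sigma^2(\beta)\le\min\Big\{S^2d_\beta,\ \frac{G^2}{\beta+\lambda_{\min}(C)}\Big\}. \tag{1}
$$

## 3. Multi-scale Gradient Temporal Difference Learning

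Section 3.1 presents the reduction and the main theorem. Section 3.2 describes the two components on which it rests. Section 3.3 supplies the online learners and states the guarantees of the resulting algorithm, MS-GTD.

### 3.1. From Saddle-point Optimization to Optimistic OLO

The GTD2 gradients are $-(\phi_t^\top y_t)\psi_t$ for $\theta$ and $(\phi_t^\top y_t)\phi_t-\delta_t(\theta_t)\phi_t$ for $y$. The terms containing $\phi_t^\top y_t$ vanish at the solution $y=0$, but the sampled TD update $\delta_t(\theta_t)\phi_t$ does not. Algorithm 1 replaces that term by a low-variance estimate $m_{t-1}$, which the dual learner sees before it acts. Such an estimate is accurate only if $\theta_t$ moves slowly, so the algorithm also adds a friction term to the primal gradient.

We consider deterministic learners on a set $X$ that receive a prediction $p_t$, play $x_t\in X$, and then receive a gradient $g_t$. Such a learner is **$(R_0,B)$-adaptive**, where $R_0\ge0$ and $B\ge1$, if for all sequences and all $u\in X$,

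$$
\sum_{t=1}^T\langle g_t,x_t-u\rangle\le R_0+BD\sqrt{\sum_{t=1}^T\|g_t-p_t\|^2}. \tag{2}
$$

For $p_t=0$, this is the hypothesis of Jacobsen and Chan with constants uniform in $u$.

---

**Algorithm 1: Multi-scale Saddle-point Reduction**

**Input:** $(R_0,B)$-adaptive learners $\mathcal A_\Theta$ and $\mathcal A_{\mathcal Y}$, $T$ transitions, and $\epsilon>0$ (default $\epsilon=1$).

**Initialize:** $J=\lceil\log_2T\rceil+1$ and $K=4J+16B^2$. Let $\omega_j=2^{-j}$ for $0\le j<J$, and $\omega_J=0$. Let $m_0=0$, $V_0=0$, $q_0^j=0$ and $e_0^j=\theta_1$. Sums over $j$ run over $0\le j<J$.

**For** $t=1,\dots,T$:

1. Get $\theta_t$ from $\mathcal A_\Theta$ with prediction $0$, and $y_t$ from $\mathcal A_{\mathcal Y}$ with prediction $-m_{t-1}$.
2. For $0\le j<J$, set
$$h_t^j=\theta_t-e_{t-1}^j,\qquad e_t^j=e_{t-1}^j+\omega_jh_t^j,$$
$$q_t^j=(1-\omega_{j+1})q_{t-1}^j+(\omega_j-\omega_{j+1})(\psi_t^\top h_t^j)\phi_t.$$
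3. Set $v_t=\sum_j\omega_j\|h_t^j\|^2$, $\ V_t=V_{t-1}+v_t$, and $\kappa_t=\frac{8\epsilon}{KD^2}\exp\big(\frac{V_t}{KD^2}\big)$.
4. Set $\hat g_t^\theta=-(\phi_t^\top y_t)\psi_t$ and $\hat g_t^y=(\phi_t^\top y_t)\phi_t-m_{t-1}$.
5. Send $\hat g_t^\theta+\kappa_t\sum_j\omega_jh_t^j$ to $\mathcal A_\Theta$, and send $\hat g_t^y$ to $\mathcal A_{\mathcal Y}$.
6. Set $m_t=\frac1t\sum_{s\le t}\delta_s(\theta_1)\phi_s-\sum_jq_t^j$.

**Return:** $\bar\theta_T=\frac1T\sum_t\theta_t$ and $\bar y_T=\frac1T\sum_ty_t$.

---

The algorithm keeps $O(\log T)$ vectors and performs $O(\log T)$ vector operations per step. The logarithmic factors in its guarantee are collected in

$$
\Gamma=K\log\Big(3+\frac{R_0+2BTS^2}{\epsilon}\Big).
$$

**Theorem 1.** *Assume (B1) and (B2). For any $\delta\in(0,1)$, let $\ell=\log(4/\delta)$. With probability at least $1-\delta$, Algorithm 1 guarantees*

$$
\mathrm{Gap}(\bar\theta_T,\bar y_T)\le c\left[\inf_{\beta>0}\Big\{\beta D^2+\frac{\Gamma\sigma^2(\beta)}{T}\Big\}+\frac{R_0+\epsilon+\Gamma S^2\ell}{T}+S\sqrt{\frac{(B^2+\ell)\,\mathcal E^*}{T}}\right].
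$$

*The same bound with $\ell=1$ holds for the expected gap.*

The proof is in Appendix B. The last term vanishes whenever $\Theta$ contains a TD fixed point. Neither $\beta$ nor $\delta$ is an input, so the algorithm adapts to the spectrum of $C$ and to the confidence level. The constant $\epsilon$ plays the role of the initial wealth in coin-betting: it enters only through $\epsilon/T$ and inside a logarithm.

### 3.2. Algorithms for Slow Movement and Accurate Tracking

The vector $e_t^j$ is a moving average of the primal iterates over roughly $2^j$ steps. Hence $V_T$ measures how much the iterates move, summed over all time scales. Our first proposition shows that friction keeps $V_T$ polylogarithmic while adding only $2\epsilon$ to the regret bound.

**Proposition 1.** *Assume (B1) and (B2). Almost surely, $V_T\le\Gamma D^2$, and for all $u\in\Theta$,*

$$
\sum_{t=1}^T\langle\hat g_t^\theta,\theta_t-u\rangle\le R_0+2\epsilon+BD\sqrt{\sum_{t=1}^T\|\hat g_t^\theta\|^2}.
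$$

Movement against friction produces a negative term in the regret, and this term pays for raising the friction further. Because $\kappa_t$ grows exponentially in $V_t$, a large $V_T$ would force the regret below its smallest possible value.

The estimate $m_t$ splits $\theta_t-\theta_1$ into differences of consecutive moving averages. It estimates the image of each difference under $A$ with a window of matching length. Our second proposition bounds the cumulative error of this estimate in the geometry of $C$, although the algorithm never estimates $C$.

**Proposition 2.** *Assume (B1) and (B2), and fix $\beta>0$ and $\ell\ge1$. With probability at least $1-2\exp(-\ell)$, simultaneously for all $w_1,\dots,w_T$ of norm at most $D$,*

$$
\sum_{t=1}^T\Big(\langle m_{t-1}-(b-A\theta_t),w_t\rangle-\tfrac12\|w_t\|_C^2\Big)\le\tfrac14\beta TD^2+64\Gamma\sigma^2(\beta)+274\Gamma S^2\ell.
$$

Both propositions are proved in Appendix C.

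These components build on earlier ideas. The estimate $m_t$ is a multi-scale relative of STORM (Cutkosky and Orabona, 2019) and of nested variance reduction (Zhou et al., 2018). Dahan and Levy (2023) pair STORM with the slowly moving query points of Cutkosky (2019). Pulling iterates toward a reference point appears in Allen-Zhu (2017), and Jacobsen and Cutkosky (2023) and Neu and Okolo (2024) use one player's regularizer to cancel the other player's errors. What we add is the self-tuning friction of Proposition 1 and the tracking bound it makes possible.

### 3.3. From Optimistic OLO to Policy Evaluation

It remains to choose the learners. For $x_0\in X$, we use optimistic follow-the-regularized-leader:

$$
x_t=\Pi_X\Big(x_0-\frac{D}{Z_{t-1}}\Big(p_t+\sum_{s<t}g_s\Big)\Big),\qquad Z_t=\sqrt{\frac{\epsilon^2}{D^2}+\sum_{s\le t}\|g_s-p_s\|^2}. \tag{3}
$$

The following guarantee is standard (see Rakhlin and Sridharan, 2013; Orabona and Pál, 2018). Appendix A includes a proof.

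**Proposition 3.** *On any compact convex set $X$ of diameter at most $D$, the learner (3) is $(3\epsilon,3)$-adaptive.*

We call Algorithm 1 with this learner on both sides **MS-GTD**. For MS-GTD, $\Gamma=O\big(\log T\cdot\log(2+TS^2/\epsilon)\big)$.

**Corollary 1.** *Assume (B1), (B2), and $A\theta^*=b$ for some $\theta^*\in\Theta$. With probability at least $1-\delta$, MS-GTD guarantees*

$$
\mathrm{Gap}(\bar\theta_T,\bar y_T)\le c\min\left\{\frac{\Gamma S^2d}{T},\ DG\sqrt{\frac\Gamma T},\ \frac{\Gamma G^2}{\lambda_{\min}(C)\,T}\right\}+c\,\frac{\epsilon+\Gamma S^2\log(4/\delta)}{T}.
$$

*If in addition $C$ is non-singular and $\mathcal Y$ contains the ball of radius $r>0$ about $0$, then*

$$
\mathcal E(\bar\theta_T)\le\max\Big\{2\,\mathrm{Gap}(\bar\theta_T,\bar y_T),\ \frac{4\,\mathrm{Gap}(\bar\theta_T,\bar y_T)^2}{r^2\lambda_{\min}(C)}\Big\}.
$$

The proof is in Appendix D. The first entry of the minimum is the new eigenvalue-free rate. The second recovers the rate of Jacobsen and Chan, with $\log(1/\delta)$ moved from the $1/\sqrt T$ term to a $1/T$ term. The third is a curvature-dependent fast rate, obtained without knowing the curvature. For the MSPBE itself, $\lambda_{\min}(C)$ enters only at order $1/T^2$.

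Theorem 1 also gives rates that are independent of $d$ and faster than $1/\sqrt T$. Suppose the $i$-th eigenvalue of $C$ is $O(i^{-p})$ for some $p>1$. Then $d_\beta=O(\beta^{-1/p})$, and when $\mathcal E^*=0$, taking $\beta=T^{-p/(p+1)}$ gives a gap of $\widetilde O(T^{-p/(p+1)})$.

## 4. Lower Bound

A standard application of Assouad's method shows that additional computation cannot improve these worst-case rates.

**Proposition 4.** *Let $\mu_1\ge\dots\ge\mu_d\ge0$ have sum at most $1$, and let $1\le k\le d$ satisfy $\mu_k\ge k/T$. Let $\Theta=\mathcal Y$ be the unit ball. For every estimator $(\hat\theta,\hat y)\in\Theta\times\mathcal Y$ based on $T$ transitions, there is an instance satisfying (B1) and (B2) with $D=S=2$, $\mathcal E^*=0$ and $C=\operatorname{diag}(\mu)$ on which*

$$
\mathbb E\,\mathrm{Gap}(\hat\theta,\hat y)\ge\frac{3k}{512\,T}.
$$

The proof is in Appendix D. Taking $k=\min\{d,\lfloor\sqrt T\rfloor\}$ and $\mu_1=\dots=\mu_k=1/k$ gives $\Omega(\min\{d/T,1/\sqrt T\})$. Taking $\mu_i\propto i^{-p}$ with $d\ge T^{1/(p+1)}$ gives $\Omega(T^{-p/(p+1)})$. MS-GTD matches both up to logarithmic factors.

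## 5. Conclusion

We have given a reduction from off-policy evaluation to online learning whose duality gap is minimax optimal in $d$ and $T$ up to logarithmic factors. It requires no tuning and no conditioning assumption. Compared with the methods of Jacobsen and Chan, it costs an extra factor of $\log T$ in time and memory.

Several questions remain. First, our bounds scale with the diameter of the feasible sets, and it would be useful to replace it by the norm of the solution. Second, we assume independent samples, whereas Raj et al. (2022) also treat Markov noise. Finally, our results are theoretical, and we have not evaluated MS-GTD experimentally.

## References

- Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
- Bach, F. and Moulines, E. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*, 2013.
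- Baird, L. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- Beygelzimer, A., Langford, J., Li, L., Reyzin, L., and Schapire, R. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.
- Cutkosky, A. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- Dahan, T. and Levy, K. Y. μ²-SGD: Stable stochastic optimization via a double momentum mechanism. arXiv:2304.04172, 2023.
- Dikkala, N., Lewis, G., Mackey, L., and Syrgkanis, V. Minimax estimation of conditional moment models. *NeurIPS*, 2020.
- Jacobsen, A. and Chan, A. Parameter-free gradient temporal difference learning. arXiv:2105.04129, 2021.
- Jacobsen, A. and Cutkosky, A. Unconstrained online learning with unbounded losses. *ICML*, 2023.
- Kaledin, M., Moulines, E., Naumov, A., Tadic, V., and Wai, H.-T. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. *COLT*, 2020.
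- Kobeissi, Z. and Berthier, É. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967, 2026.
- Lee, W.-C. and Orabona, F. A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak–Ruppert averaging. arXiv:2606.24981, 2026.
- Li, G., Wu, W., Chi, Y., Ma, C., Rinaldo, A., and Wei, Y. High-probability sample complexities for policy evaluation with linear function approximation. *IEEE Transactions on Information Theory*, 2024.
- Li, Y., Schmidt, M., Babanezhad, R., and Vaswani, S. Towards parameter-free temporal difference learning. arXiv:2603.02577, 2026.
- Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
- Liu, B., Gemp, I., Ghavamzadeh, M., Liu, J., Mahadevan, S., and Petrik, M. Proximal gradient temporal difference learning: Stable reinforcement learning with polynomial sample complexity. *JAIR*, 2018.
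- Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
- Neu, G. and Okolo, N. Dealing with unbounded gradients in stochastic saddle-point optimization. *ICML*, 2024.
- Orabona, F. and Pál, D. Scale-free online learning. *Theoretical Computer Science*, 2018.
- Pires, B. Á. and Szepesvári, C. Statistical linear estimation with penalized estimators: An application to reinforcement learning. *ICML*, 2012.
- Raj, A., Joulani, P., György, A., and Szepesvári, C. Faster rates, adaptive algorithms, and finite-time bounds for linear composition optimization and gradient TD learning. *AISTATS*, 2022.
- Rakhlin, A. and Sridharan, K. Online learning with predictable sequences. *COLT*, 2013.
- Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesvári, C., and Wiewiora, E. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.
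- Zhou, D., Xu, P., and Gu, Q. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A. Standard Tools

We use one concentration inequality, a form of Freedman's inequality (see Beygelzimer et al., 2011).

**Lemma 1.** *Fix $\ell>0$. Each of the following holds with probability at least $1-\exp(-\ell)$.*

*(a) If $\zeta_t$ are bounded martingale differences and $\eta>0$ is a constant with $\eta\zeta_t\le1$, then for all $n\le T$,*

$$\sum_{t\le n}\zeta_t\le\eta\sum_{t\le n}\mathbb E_{t-1}\zeta_t^2+\frac\ell\eta.$$

*(b) If $\nu_t\in[0,M]$ are adapted, then $\sum_{t\le T}\nu_t\le2\sum_{t\le T}\mathbb E_{t-1}\nu_t+M\ell$.*

*Proof:* Since $\exp(x)\le1+x+x^2$ for $x\le1$, the process $\exp\big(\sum_{t\le n}(\eta\zeta_t-\eta^2\mathbb E_{t-1}\zeta_t^2)\big)$ is a supermartingale. Ville's inequality gives (a). For (b), apply (a) to $\zeta_t=\nu_t-\mathbb E_{t-1}\nu_t$ with $\eta=1/M$, and use $\mathbb E_{t-1}\zeta_t^2\le M\,\mathbb E_{t-1}\nu_t$. ∎

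*Proof of Proposition 3:* Let $\Phi_t(x)=\sum_{s<t}\langle g_s,x\rangle+\frac{Z_{t-1}}{2D}\|x-x_0\|^2$ and $a_t=\|g_t-p_t\|$. The point $x_t$ minimizes the strongly convex function $\Phi_t+\langle p_t,\cdot\rangle$ over $X$, and $Z_t\ge Z_{t-1}$. So for all $x\in X$,

$$
\begin{aligned}
\Phi_{t+1}(x)&\ge\Phi_t(x_t)+\langle g_t,x_t\rangle+\langle g_t-p_t,x-x_t\rangle+\frac{Z_{t-1}}{2D}\|x-x_t\|^2\\
&\ge\min_X\Phi_t+\langle g_t,x_t\rangle-D\min\Big\{\frac{a_t^2}{2Z_{t-1}},\,a_t\Big\}.
\end{aligned}
$$

Because $Z_t+Z_{t-1}\le2\max\{2Z_{t-1},a_t\}$, the last minimum is at most $2a_t^2/(Z_t+Z_{t-1})=2(Z_t-Z_{t-1})$. Telescoping from $\min_X\Phi_1=0$ gives $\sum_t\langle g_t,x_t\rangle\le\Phi_{T+1}(u)+2DZ_T$. The regret is therefore at most $\frac52DZ_T\le3\epsilon+3D(\sum_ta_t^2)^{1/2}$. ∎

## B. Proof of Theorem 1

Write $z_t=(\theta_t,y_t)$, which is predictable, and $z=(\theta,y)$. Define

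$$
\mathcal G=\max_{z\in\Theta\times\mathcal Y}\sum_{t=1}^T\big(L(\theta_t,y)-L(\theta,y_t)\big),\qquad H=\sum_{t=1}^T\|y_t\|_C^2,\qquad\hat H=\sum_{t=1}^T(\phi_t^\top y_t)^2.
$$

Since $L$ is convex-concave, $0\le T\,\mathrm{Gap}(\bar\theta_T,\bar y_T)\le\mathcal G$. We bound $H$ in terms of $\mathcal G$, and then $\mathcal G$ in terms of $H$.

Let $u$ minimize $\mathcal E$ over $\Theta$. Then

$$L(u,y_t)\le\sqrt{\mathcal E^*}\,\|y_t\|_C-\tfrac12\|y_t\|_C^2\le\mathcal E^*-\tfrac14\|y_t\|_C^2.$$

Taking $z=(u,0)$ in the definition of $\mathcal G$ gives

$$
H\le4\mathcal G+4T\mathcal E^*. \tag{4}
$$

For the other direction, expand the quadratic $L$:

$$
L(\theta_t,y)-L(\theta,y_t)=\langle-A^\top y_t,\theta_t-\theta\rangle+\langle Cy_t-(b-A\theta_t),y_t-y\rangle-\tfrac12\|y_t-y\|_C^2.
$$

Let $U_t=(\phi_t^\top y_t)(-\psi_t,\phi_t)$, so that $\mathbb E_{t-1}U_t=(-A^\top y_t,Cy_t)$, and let $\xi_t=\mathbb E_{t-1}U_t-U_t$. Summing the expansion over $t$ gives (I) + (II) + (III), where

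$$
\begin{aligned}
\text{(I)}&=\sum_t\Big(\langle\hat g_t^\theta,\theta_t-\theta\rangle+\langle\hat g_t^y,y_t-y\rangle\Big),\\
\text{(II)}&=\sum_t\langle\xi_t,z_t-z\rangle,\\
\text{(III)}&=\sum_t\Big(\langle m_{t-1}-(b-A\theta_t),y_t-y\rangle-\tfrac12\|y_t-y\|_C^2\Big).
\end{aligned}
$$

Fix deterministic $\alpha\in(0,1]$ and $\beta>0$. The maximizer in $\mathcal G$ depends on the data, so we bound each term simultaneously for all $z$. Note that $0\in\mathcal Y$ implies $\|y_t\|\le D$, and hence $|\phi_t^\top y_t|\le S$.

**Bounding (I).** Both $\|\hat g_t^\theta\|$ and the dual prediction error $\|\hat g_t^y+m_{t-1}\|$ are at most $(S/D)|\phi_t^\top y_t|$. Proposition 1 and (2) give

$$\text{(I)}\le2R_0+2\epsilon+2BS\sqrt{\hat H}.$$

**Bounding (II).** We use the auxiliary-iterate argument of Nemirovski et al. (2009). For the analysis only, run (3) on $\Theta\times\mathcal Y$ with diameter bound $\sqrt2D$, zero predictions, and gradients $\xi_t$. Its iterates $z_t'$ are predictable. Since $\|\xi_t\|\le\sqrt2(S/D)(\|y_t\|_C+|\phi_t^\top y_t|)$, Proposition 3 gives

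$$\sum_t\langle\xi_t,z_t'-z\rangle\le3\epsilon+6S\big(\sqrt H+\sqrt{\hat H}\big).$$

The remaining terms $\zeta_t=\langle\xi_t,z_t-z_t'\rangle$ are martingale differences that do not involve $z$. From $|\langle U_t,z_t-z_t'\rangle|\le2S|\phi_t^\top y_t|$ we get $|\zeta_t|\le4S^2$ and $\mathbb E_{t-1}\zeta_t^2\le4S^2\|y_t\|_C^2$. By Lemma 1(a) with $\eta=\alpha/(64S^2)$, with probability at least $1-\exp(-\ell)$,

$$\sum_t\zeta_t\le\frac{\alpha H}{16}+\frac{64S^2\ell}{\alpha}.$$

**Bounding (III).** Proposition 2 applies with $w_t=y_t-y$.

**Combining the bounds.** By Lemma 1(b), $\hat H\le2H+S^2\ell$ with probability at least $1-\exp(-\ell)$. On this event, since $B\ge1$,

$$
(2B+6)S\sqrt{\hat H}+6S\sqrt H\le18BS\sqrt H+8BS^2\sqrt\ell\le\frac{\alpha H}{16}+\frac{1296B^2S^2}{\alpha}+4S^2(B^2+\ell).
$$

Hence, with probability at least $1-4\exp(-\ell)=1-\delta$,

$$
\mathcal G\le\frac{\alpha H}8+\frac{1300S^2(B^2+\ell)}\alpha+\mathcal R,
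$$

where $\mathcal R=2R_0+5\epsilon+\frac14\beta TD^2+64\Gamma\sigma^2(\beta)+274\Gamma S^2\ell$. By (4), $\alpha H/8\le\mathcal G/2+\alpha T\mathcal E^*/2$. Rearranging,

$$
\mathcal G\le\alpha T\mathcal E^*+\frac{2600S^2(B^2+\ell)}{\alpha}+2\mathcal R.
$$

Choose $\alpha=\min\{1,S\sqrt{(B^2+\ell)/(T\mathcal E^*)}\}$, with $\alpha=1$ if $\mathcal E^*=0$. Choose $\beta$ to attain the infimum in the theorem to within $\epsilon/T$. Dividing by $T$ and using $B^2+\ell\le2\Gamma\ell$ proves the high-probability bound. The algorithm does not depend on $\delta$, so integrating this bound over $\delta\in(0,1)$ gives the bound in expectation. ∎

## C. Friction and Tracking

### C.1. Proof of Proposition 1

Let $f_t=\sum_j\omega_jh_t^j$, $W=\sum_t\kappa_tv_t$ and $\kappa_0=8\epsilon/(KD^2)$. The sequence $\kappa_t$ is positive and non-decreasing. Each $e_t^j$ is a convex combination of iterates, so it lies in $\Theta$.

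Fix $u\in\Theta$. Expanding $\|e_t^j-u\|^2$ gives

$$
\omega_j\langle h_t^j,\theta_t-u\rangle=\omega_j\Big(1-\frac{\omega_j}2\Big)\|h_t^j\|^2+\frac12\Big(\|e_t^j-u\|^2-\|e_{t-1}^j-u\|^2\Big).
$$

For numbers $x_t\in[0,D^2]$, summation by parts shows that $\sum_t\kappa_t(x_t-x_{t-1})\ge-\kappa_TD^2$. Multiplying the identity by $\kappa_t$ and summing over $t$ and $j$ therefore yields

$$
\sum_t\kappa_t\langle f_t,\theta_t-u\rangle\ge\tfrac12W-\tfrac12JD^2\kappa_T. \tag{5}
$$

By Cauchy–Schwarz and $\sum_j\omega_j\le2$, we have $\|f_t\|^2\le2v_t$. Thus

$$
BD\Big(\sum_t\kappa_t^2\|f_t\|^2\Big)^{1/2}\le BD\sqrt{2\kappa_TW}\le\tfrac14W+2B^2D^2\kappa_T. \tag{6}
$$

Next, $\kappa_t-\kappa_{t-1}=\kappa_t\big(1-\exp(-v_t/(KD^2))\big)\le\kappa_tv_t/(KD^2)$, so

$$
W\ge KD^2(\kappa_T-\kappa_0). \tag{7}
$$

Apply (2) to the gradients $\hat g_t^\theta+\kappa_tf_t$, and split the square root by the triangle inequality. Using (5), (6), the identity $J/2+2B^2=K/8$, and then (7),

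$$
\begin{aligned}
\sum_t\langle\hat g_t^\theta,\theta_t-u\rangle-R_0-BD\Big(\sum_t\|\hat g_t^\theta\|^2\Big)^{1/2}
&\le-\frac W4+\frac{KD^2\kappa_T}8\\
&\le\frac{KD^2\kappa_0}{4}-\frac{KD^2\kappa_T}{8}\\
&=2\epsilon-\epsilon\exp\Big(\frac{V_T}{KD^2}\Big).
\end{aligned}
$$

Dropping the last term gives the regret bound. Since $\|\hat g_t^\theta\|\le S^2/D$, the left side is at least $-R_0-2BTS^2$. Hence $\exp(V_T/(KD^2))\le2+(R_0+2BTS^2)/\epsilon$, which gives $V_T\le\Gamma D^2$. ∎

### C.2. A Predictable Decomposition of the Iterates

**Lemma 2.** *There are vectors $u_{t,s}$ for $1\le s\le t\le T$, each determined by $\theta_1,\dots,\theta_s$, such that*

$$
\theta_t-\theta_1=\sum_{s\le t}u_{t,s},\qquad\sum_jq_t^j=\sum_{s\le t}(\psi_s^\top u_{t,s})\phi_s,
$$

$$
\sum_{t=s}^T\|u_{t,s}\|\le JD,\qquad\sum_{t=s}^T\|u_{t,s}\|^2\le6v_s.
$$

*Proof:* Define $k_j(i)=(\omega_j-\omega_{j+1})(1-\omega_{j+1})^i$ and $u_{t,s}=\sum_jk_j(t-s)h_s^j$. Unrolling the recursion for $q_t^j$ gives the second identity.

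For the first, set $e_t^J=\theta_1$ for all $t$, which obeys the moving-average recursion with $\omega_J=0$. The differences $\Delta_t^j=e_t^j-e_t^{j+1}$ satisfy $\Delta_0^j=0$ and

$$
\Delta_t^j=\Delta_{t-1}^j+\omega_jh_t^j-\omega_{j+1}(h_t^j+\Delta_{t-1}^j)=(1-\omega_{j+1})\Delta_{t-1}^j+(\omega_j-\omega_{j+1})h_t^j.
$$

So $\Delta_t^j=\sum_{s\le t}k_j(t-s)h_s^j$. Since $e_t^0=\theta_t$, summing over $j$ gives $\theta_t-\theta_1$.

Each kernel satisfies $0\le k_j(i)\le\omega_j$ and $\sum_{i=0}^{T-1}k_j(i)\le1$. For $j<J-1$ the sum is geometric, and for $j=J-1$ each term equals $\omega_{J-1}\le1/T$. Together with $\|h_s^j\|\le D$, this proves the first inequality. It also gives

$$
\sum_{i=0}^{T-1}k_j(i)k_l(i)\le\min\{\omega_j,\omega_l\}=2^{-|j-l|/2}\sqrt{\omega_j\omega_l}.
$$

Consequently,

$$
\sum_{t=s}^T\|u_{t,s}\|^2\le\sum_{j,l}2^{-|j-l|/2}\,\frac{\omega_j\|h_s^j\|^2+\omega_l\|h_s^l\|^2}2\le6v_s,
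$$

because $\sum_{n\in\mathbb Z}2^{-|n|/2}=3+2\sqrt2<6$. ∎

### C.3. Proof of Proposition 2

Let $n_t=m_t-(b-A\theta_t)$ for $t\ge1$. Define

$$
\chi_{t,s}=\frac{\delta_s(\theta_1)}t-\psi_s^\top u_{t,s}\quad\text{for }t\ge s,\qquad\chi_{t,s}=0\quad\text{for }t<s.
$$

By Lemma 2, $m_t=\sum_s\chi_{t,s}\phi_s$. Since $u_{t,s}$ is determined by the first $s-1$ transitions,

$$\sum_s\mathbb E_{s-1}[\chi_{t,s}\phi_s]=(b-A\theta_1)-A\sum_{s\le t}u_{t,s}=b-A\theta_t.$$

Thus $n_t=\sum_sX_{t,s}$, where $X_{t,s}=\chi_{t,s}\phi_s-\mathbb E_{s-1}[\chi_{t,s}\phi_s]$. We regard $X_s=(X_{t,s})_{t=1}^T$ as a martingale difference in $(\mathbb R^d)^T$. It records the effect of sample $s$ on all the estimates at once.

**Size of the increments.** Put $\tau_s=4/s+12v_s/D^2$, which is predictable. By Proposition 1 and $1+\log T\le J\le\Gamma$,

$$\sum_s\tau_s\le16\Gamma. \tag{8}$$

Since $\sum_{t\ge s}t^{-2}\le2/s$, we have $\sum_t\chi_{t,s}^2\le\frac4s\delta_s(\theta_1)^2+2\sum_{t\ge s}(\psi_s^\top u_{t,s})^2$. We combine this with Lemma 2, (B2) and the definition of $\sigma^2(\beta)$. As centering does not increase second moments, we obtain

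$$
\sum_t\chi_{t,s}^2\le S^2\tau_s,\qquad\mathbb E_{s-1}\sum_t\|X_{t,s}\|^2_{Q_\beta}\le\sigma^2(\beta)\tau_s. \tag{9}
$$

Lemma 2 also gives $\sum_t|\chi_{t,s}|\le S(1+\log T)+SJ\le2SJ$, so

$$
D\sum_t\|X_{t,s}\|\le4S^2J. \tag{10}
$$

**A self-bounding potential.** We use an offset supremum in the style of Liang et al. (2015). For $N\in(\mathbb R^d)^T$, let

$$
F(N)=\max_{\|w_1\|,\dots,\|w_T\|\le D}\ \sum_t\Big(\langle N_t,w_t\rangle-\tfrac14\|w_t\|^2_{C+\beta I}\Big),
$$

and let $w^N$ be the unique maximizer. By strong concavity, the objective at any feasible $w$ is at most $F(N)-\frac14\sum_t\|w_t-w_t^N\|^2_{C+\beta I}$. Taking $w=0$ gives

$$
\sum_t\|w_t^N\|_C^2\le4F(N). \tag{11}
$$

The same inequality shows that, for any $X$,

$$
\begin{aligned}
0\le F(N+X)-F(N)-\langle X,w^N\rangle
&\le\max_w\sum_t\Big(\langle X_t,w_t-w_t^N\rangle-\tfrac14\|w_t-w_t^N\|^2_{C+\beta I}\Big)\\
&\le\min\Big\{\sum_t\|X_t\|^2_{Q_\beta},\ 2D\sum_t\|X_t\|\Big\},
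\end{aligned} \tag{12}
$$

where the maximum is over feasible $w$. The lower bound holds because $w^N$ is feasible for $F(N+X)$.

Let $F_s=F(X_1+\dots+X_s)$, with $F_0=0$, and let $F_{\max}=\max_sF_s$. Let $w^{(s)}$ be the maximizer defining $F_{s-1}$, which is predictable. Write

$$F_s-F_{s-1}=\zeta_s+\nu_s,\qquad\zeta_s=\langle X_s,w^{(s)}\rangle.$$

The $\zeta_s$ are martingale differences, and $|\zeta_s|\le4S^2J$ by (10). By Cauchy–Schwarz, (9) and (11),

$$
\mathbb E_{s-1}\zeta_s^2\le\mathbb E_{s-1}\Big(\sum_t\chi_{t,s}\,\phi_s^\top w_t^{(s)}\Big)^2\le S^2\tau_s\sum_t\|w_t^{(s)}\|_C^2\le4S^2\tau_sF_{s-1}.
$$

By (9), (10) and (12), the remainders satisfy $0\le\nu_s\le8S^2J$ and $\mathbb E_{s-1}\nu_s\le\sigma^2(\beta)\tau_s$.

Apply Lemma 1(a) to $\zeta_s$ with $\eta=1/(128\Gamma S^2)$, apply Lemma 1(b) to $\nu_s$, and use (8). With probability at least $1-2\exp(-\ell)$,

$$
F_{\max}\le\tfrac12F_{\max}+128\Gamma S^2\ell+32\Gamma\sigma^2(\beta)+8JS^2\ell.
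$$

Since $F_{\max}$ is finite, we may rearrange to get

$$
F(n_1,\dots,n_T)=F_T\le64\Gamma\sigma^2(\beta)+272\Gamma S^2\ell. \tag{13}
$$

**The one-step lag.** For $t\ge2$ we have $h_t^0=\theta_t-\theta_{t-1}$, so $m_{t-1}-(b-A\theta_t)=n_{t-1}+Ah_t^0$. For all vectors $h$ and $w$, Cauchy–Schwarz gives

$$\langle Ah,w\rangle=\mathbb E[(\psi_1^\top h)(\phi_1^\top w)]\le(S/D)\|h\|\|w\|_C.$$

Therefore $\langle Ah_t^0,w_t\rangle-\frac14\|w_t\|_C^2\le S^2v_t/D^2$. For $t=1$, the same argument gives $\langle-(b-A\theta_1),w_1\rangle-\frac14\|w_1\|_C^2\le S^2$. These terms sum to at most $S^2(1+\Gamma)\le2\Gamma S^2\ell$.

What remains of the sum in the proposition is at most

$$
\sum_{t=2}^T\Big(\langle n_{t-1},w_t\rangle-\tfrac14\|w_t\|_C^2\Big)\le F(n_1,\dots,n_T)+\tfrac14\beta TD^2,
$$

as one sees by evaluating the objective of $F$ at $(w_2,\dots,w_T,0)$. Together with (13), this proves the proposition. ∎

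## D. Guarantees and Limits for Policy Evaluation

*Proof of Corollary 1:* Apply Theorem 1 with $R_0=3\epsilon$, $B=3$ and $\mathcal E^*=0$, and bound $\sigma^2(\beta)$ by (1). Letting $\beta\to0$ gives the first and third entries of the minimum. Optimizing $\beta D^2+\Gamma G^2/(\beta T)$ gives the second.

For the MSPBE bound, write $\mathcal E=\mathcal E(\bar\theta_T)$, and assume $\mathcal E>0$. Let $y^\circ=C^{-1}(b-A\bar\theta_T)$ and $x=\min\{1,r/\|y^\circ\|\}$, so that $xy^\circ\in\mathcal Y$. Since $L(\theta^*,\bar y_T)\le0$,

$$
\mathrm{Gap}(\bar\theta_T,\bar y_T)\ge L(\bar\theta_T,xy^\circ)=\Big(x-\frac{x^2}2\Big)\mathcal E\ge\frac{x\mathcal E}2.
$$

If $x=1$, then $\mathcal E$ is at most twice the gap. Otherwise, $\|y^\circ\|^2\le\mathcal E/\lambda_{\min}(C)$ shows that the gap is at least $\frac r2\sqrt{\lambda_{\min}(C)\,\mathcal E}$. ∎

*Proof of Proposition 4:* Let $a_i=1/(4\sqrt{T\mu_i})$ for $i\le k$. Draw $\theta_i^*=\pm a_i$ with independent uniform signs, and set $\theta_i^*=0$ for $i>k$. Since $\mu_k\ge k/T$, we have $\|\theta^*\|\le1/4$.

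Consider a decision process with one action and states $(i,\pm)$ for $i\le d$. State $(i,\pm)$ has the $i$-th standard basis vector as its features and reward $\pm1$, and it is sampled with probability $\mu_i(1\pm\theta_i^*)/2$. Every transition leads to an absorbing state with zero features and zero reward, which also receives any remaining sampling probability. Then $A=C=\operatorname{diag}(\mu)$ and $b=C\theta^*$, and (B1) and (B2) hold with $D=S=2$. The point $(\theta^*-\hat\theta)/2$ lies in $\mathcal Y$, and $L(\theta^*,\hat y)\le0$, so

$$
\mathrm{Gap}(\hat\theta,\hat y)\ge L\big(\hat\theta,\tfrac12(\theta^*-\hat\theta)\big)=\tfrac38\|\hat\theta-\theta^*\|_C^2.
$$

If two instances differ only in the $i$-th sign, the Kullback–Leibler divergence between the laws of their datasets is

$$
T\mu_ia_i\log\frac{1+a_i}{1-a_i}\le3T\mu_ia_i^2=\frac3{16}.
$$

By Pinsker's inequality, their total variation distance is below $1/2$. Hence $\hat\theta_i$ fails to have the sign of $\theta_i^*$ with probability at least $1/4$, and $\mathbb E(\hat\theta_i-\theta_i^*)^2\ge a_i^2/4$. Averaged over the signs, the expected gap is at least $\frac3{32}\sum_{i\le k}\mu_ia_i^2=3k/(512T)$. Some choice of signs does at least as badly as this average. ∎
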